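# Estimation bounds and oracle inequalities for regularized procedures with Lipschitz losses, without tail assumption or sparsity equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier, Cottet and Lecué bounded the error of empirical risk minimizers penalized by an arbitrary norm, for Lipschitz losses satisfying a Bernstein condition. Their theorem requires a subgaussian or bounded class, and its rate comes from a sparsity equation. We remove both requirements. Our estimator is the function of smallest norm that admits no validated improvement. Its rate is the local complexity, at the oracle $f^*$, of the set $\{f:\|f\|\le\|f^*\|\}$. The bound holds with exponentially large probability for every square-integrable design and under adversarial corruption. The estimator knows neither $\|f^*\|$ nor the rate, and pays no logarithmic factor for this. Complexity is measured by Rademacher averages or, when $L_2$ distances are known, by Gaussian mean widths. Up to constants, the rate is never larger than those given by the sparsity equation, and it can be polynomially smaller. In the subgaussian and bounded settings, the penalized minimizer itself attains the new rate.

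## 1 Introduction

The hinge, logistic, Huber and quantile losses are Lipschitz functions of the prediction. For such losses, Alquier, Cottet and Lecué [1] proved a general result on the regularized empirical risk minimizer (RERM)
$$
\hat f_\lambda\in\operatorname*{argmin}_{f\in F}\Big(\frac1N\sum_{i=1}^N\ell(f(X_i),Y_i)+\lambda\|f\|\Big).\tag{1.1}
$$
It gives estimation and excess risk bounds for any norm and asks nothing of the outputs. Besides a Bernstein condition, it has two requirements. First, the class must be subgaussian (their Theorem 2.1, stated with Gaussian mean widths) or bounded (their Theorem 2.2, stated with Rademacher complexities). Second, the rate must come from a solution of the sparsity equation of Lecué and Mendelson [14].

The strongest later result that we know of for this problem is due to Chinot, Lecué and Lerasle [8]. For convex losses, they localize the Bernstein condition, and they treat heavy tails and outliers with a minmax median-of-means estimator. Their rates still come from the sparsity equation, and their tuning parameters depend on its solution. Under heavy tails they use the Rademacher complexity, which may be much larger than the Gaussian mean width.

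Without regularization, Bartl and Mendelson [4] showed that the Gaussian mean width remains attainable under heavy tails if $L_2$ distances are approximately known. Mendelson [20] recently extended this from the square loss to losses with a bounded second derivative. Both results assume an $L_4$–$L_2$ norm equivalence, take the rate as an input, and use a complexity that is uniform over the class.

We keep the Lipschitz and Bernstein assumptions of [1] and remove the other two requirements. Our rate is the complexity, near the oracle $f^*$, of the set over which one would minimize if $\|f^*\|$ were known exactly. The main result, Theorem 2.1, attains this rate for every square-integrable design, with either measure of complexity. The loss need not be convex or smooth. Theorem 2.2 turns the bound into an oracle inequality. Theorems 2.3 and 2.4 obtain the same rate for the RERM in the two settings of [1].

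**Mathematical background and notations.** We observe $N\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\sim P$. The space $L_2$ refers to the law of $X$. The class $F$ is a convex subset of a space $E\subset L_2$, and $\|\cdot\|$ is a norm on $E$. The unit balls of $E$ and $L_2$ are $B$ and $B_{L_2}$. The following assumption is in force throughout.

**Assumption 1.1 (Lipschitz loss).** The loss is nonnegative, and $|\ell(u,y)-\ell(v,y)|\le|u-v|$ for all $u,v,y$.

Write $\ell_f(x,y)=\ell(f(x),y)$. The oracle $f^*$ minimizes the risk over $F$, and
$$
\mathcal L_f=\ell_f-\ell_{f^*},\qquad \mathcal E(f)=P\mathcal L_f,\qquad \mathcal E(f,g)=\mathcal E(f)-\mathcal E(g).
$$
Only differences of losses are integrated, so $Y$ needs no moment. The letters $C,c$ denote positive absolute constants that may change between occurrences.

As in [1], we assume that minimizers exist and we leave measurability aside. If a minimal norm is attained only up to $\eta$, the proofs apply with $\|g\|+\eta$ in place of the norm $\|g\|$ of the comparator.

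**Proof of Concept.** Consider the logistic loss $\ell(u,y)=\log(1+e^{-yu})$ with $y\in\{-1,1\}$, the class $F=\{\langle\theta,\cdot\rangle:\theta\in\mathbb R^p,\ \|\theta\|_2\le1\}$, and the total variation norm
$$
\|\theta\|_{TV}=|\theta_1|+\sum_{i=2}^p|\theta_i-\theta_{i-1}|.
$$
Write $f^*=\langle\theta^*,\cdot\rangle$. Assume that, for some $\gamma>0$ and all $\theta$,
$$
\mathbb E\langle X,\theta\rangle^2=\|\theta\|_2^2,\qquad \mathbb E|\langle X,\theta\rangle|\ge\gamma\|\theta\|_2.\tag{1.2}
$$
No moment beyond the second is required.

**Theorem 1.1.** *Assume (1.2) and let $1\le x\le cN$. There is an estimator $\hat\theta$, whose only parameters are $\gamma$ and $x$, with the following property. Suppose that $\theta^*$ is constant on each of $q$ consecutive blocks whose lengths are within a factor $2$ of each other. Then, with probability at least $1-e^{-x}$,*
$$
\|\hat\theta-\theta^*\|_2^2+\mathcal E(\langle\hat\theta,\cdot\rangle)\le C_\gamma\frac{q\log^2(2p)+x}{N},
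$$
*even if an adversary replaces up to $x$ observations.*

For $q=2$, $p=N$ and a Gaussian design, the general theorems of [1] and [8] cannot give a bound of smaller order than $N^{-2/3}$ (Proposition 3.2). Theorem 1.1 gives $(\log N)^2/N$.

Several ingredients come from earlier work. Descent cones are the standard tool for estimators that are told $\|f^*\|$ [2, 6, 10]. For Gaussian linear inverse problems, a well-tuned penalty is known to do about as well [9, 23]. The sublevel set of the norm is also the benchmark in [15], where the rates depend on the size of $\|f^*\|$. Lawrence et al. [13] adapt to that size at no logarithmic cost by estimating it within a constant factor. This precision is insufficient here, because $f^*$ is an interior point of every larger ball.

Minimizing a norm subject to a test of fit goes back to Morozov [21]; see also [7]. Robust pairwise comparisons appear in [3] and, along a hierarchy of classes, in [19]. Running robust mean estimators along a chain is the idea of [4]. What we add is the validation test of Definition 2.2 and an observation on nested sets, (5.2) below. Together they avoid any union bound over radii.

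Section 2 states the general results. Section 3 treats logistic regression and gives a lower bound. Section 4 discusses limitations, and Sections 5 to 7 contain the proofs.

## 2 Theoretical Results

### 2.1 The strategy

A given problem is handled in three steps.

> 1. Find the Bernstein parameters $A$ and $\kappa$.
> 2. Bound the complexity of the descent set near $f^*$. This gives the rate $\varepsilon(f^*)$.
> 3. Apply Theorem 2.1 or 2.2 for a general design, and Theorem 2.3 or 2.4 for the RERM.

### 2.2 The Bernstein condition

We use the condition of [1].

**Assumption 2.1.** There are $\kappa\ge1$ and $A>0$ such that $\|f-f^*\|_{L_2}^{2\kappa}\le A\,\mathcal E(f)$ for all $f\in F$.

It is convenient to index all quantities by a level $s$ of excess risk. Put
$$
\sigma(s)=(As)^{\frac1{2\kappa}},\qquad k(s)=\frac{Ns^2}{\sigma(s)^2},\qquad \bar s=A^{\frac1{2\kappa-1}},\qquad \delta(x)=\bar s\Big(\frac xN\Big)^{\frac{\kappa}{2\kappa-1}}.
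$$
The function $\delta$ is the inverse of $k$, and $\delta(x)=Ax/N$ when $\kappa=1$. Since $\mathcal E(f)\le\|f-f^*\|_{L_2}\le\sigma(\mathcal E(f))$, we have $\mathcal E\le\bar s$ on $F$. For $a\ge1$,
$$
\sigma(as)\le\sqrt a\,\sigma(s),\qquad k(as)\ge a\,k(s),\qquad\delta(ax)\le a\,\delta(x).\tag{2.1}
$$

### 2.3 The complexity function $\varepsilon(\cdot)$

Let $(G_h)$ be the isonormal Gaussian process on $L_2$, and let $\xi_i$ be independent random signs. Set
$$
w(H)=\mathbb E\sup_{h\in H}G_h,\qquad \operatorname{Rad}(H)=\mathbb E\sup_{h\in H}\frac1{\sqrt N}\sum_{i=1}^N\xi_ih(X_i).
$$
Both functionals are monotone, positively homogeneous and translation invariant. We write $\operatorname{comp}$ for either of them.

**Definition 2.1.** The *descent set* of $g\in F$ is $D(g)=\{f\in F:\|f\|\le\|g\|\}$. With $H(g,r)=(D(g)-g)\cap rB_{L_2}$, the *complexity function* is
$$
\varepsilon(g)=\inf\big\{s>0:\operatorname{comp}\big(H(g,\sigma(s))\big)\le s\sqrt N\big\}.
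$$

By convexity, $H(g,ar)\subset aH(g,r)$ for $a\ge1$. Together with (2.1), this gives
$$
\operatorname{comp}\big(H(g,a\sigma(s))\big)\le a\sqrt{Ns\,\varepsilon(g)}\qquad\text{for }a\ge1,\ s>\varepsilon(g).\tag{2.2}
$$

We now compare $\varepsilon(f^*)$ with the earlier rates. The bounds of [1, 8] involve a solution $\rho$ of the sparsity equation and an $L_2$ radius $r$, which is $r(2\rho^*)$ in [1]. Put $s_0=r^{2\kappa}/A$ and $K=(F-f^*)\cap\rho B\cap rB_{L_2}$. The sparsity equation and the subgradient inequality imply that
$$
\|f\|\ge\|f^*\|+\tfrac7{10}\rho\quad\text{whenever } f\in F,\ \|f-f^*\|=\rho,\ \|f-f^*\|_{L_2}\le r;\tag{2.3}
$$
see the proof of Proposition 8.1 in [1]. The definition of $r$, localized or not, implies up to constants that
$$
\operatorname{comp}(K)\le s_0\sqrt N.\tag{2.4}
$$

**Proposition 2.1.** *If (2.3) and (2.4) hold, then $\varepsilon(f^*)\le s_0$. Moreover, (2.3) implies that every $f\in F$ satisfies*
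$$
\|f-f^*\|\le\max\Big\{\rho,\ \frac\rho r\|f-f^*\|_{L_2},\ \frac{10}7\big(\|f\|-\|f^*\|\big)\Big\}.\tag{2.5}
$$

### 2.4 The estimator

Take three disjoint parts of the sample, each of size $n=\lfloor N/3\rfloor\ge N/5$, with empirical measures $P^1,P^2,P^3$. The third part is used only in Theorem 2.2. The *scales* are the numbers $2^{-j}\bar s$ for integers $j\ge0$. For a scale $s$, put $d_s=72\sigma(s)$.

For each scale $s$ and part $m$, a statistic $Q_s^m(f,g)$ estimates the gain $\mathcal E(f,g)$ of $g$ over $f$. Write $[z]_\tau=\max(-\tau,\min(z,\tau))$. There are two cases.

* **Case (R).** Nothing is known about the design. We take $\operatorname{comp}=\operatorname{Rad}$ and
$$Q_s^m(f,g)=P^m[\ell_f-\ell_g]_{d_s^2/s}.$$
* **Case (W).** The $L_2$ distances on $F$ are known, as for an isotropic design. We take $\operatorname{comp}=w$. The statistic $Q^m_s$ is the sum of clipped means defined in (5.4).

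The *score* measures the gain in units of $s$. Its second term rejects functions $g$ that are much worse than $f$:
$$
T_s^m(f,g)=\min\Big\{\frac{Q_s^m(f,g)}s,\ 7+\min_{\text{scales }u>s}\frac{Q_u^m(f,g)}u\Big\}.
$$

**Definition 2.2.** A function $f\in F$ is *improvable at scale $s$* if there is $g\in F$ such that

1. $T^1_s(f,g)\ge6$, and
2. every $g'\in D(g)$ with $T_s^1(f,g')\ge5$ satisfies $T_s^2(f,g')\ge3$.

For a scale $t$, the estimator $\hat f^{(t)}$ is a function of minimal norm among those that are not improvable at any scale $s\ge t$. It is arbitrary if there is no such function.

Thus $f$ is rejected when some ball of the norm contains an apparent improvement on $f$, and the second part of the sample confirms all apparent improvements in that ball.

### 2.5 Theorems for an arbitrary design

The adversary below sees the whole sample before choosing which observations to replace.

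**Theorem 2.1.** *Grant Assumption 2.1, in case (R) or (W). Let $1\le x\le cN$, and let $t$ be the smallest scale with $k(t)\ge Cx$. Suppose that an adversary replaces at most $x$ observations. Then, with probability at least $1-e^{-x}$, the estimator $\hat f=\hat f^{(t)}$ satisfies*
$$
\|\hat f\|\le\|f^*\|\qquad\text{and}\qquad \frac1A\|\hat f-f^*\|_{L_2}^{2\kappa}\le\mathcal E(\hat f)\le C\big(\varepsilon(f^*)+\delta(x)\big).
$$

**Remark 2.1 (The bounds of [1] without tail assumption).** Let $(\rho,r)$ satisfy (2.3) and (2.4), and suppose that $x\le k(s_0)=Nr^{4\kappa-2}/A^2$. Proposition 2.1 and Theorem 2.1 give
$$
\|\hat f-f^*\|\le C\rho,\qquad\|\hat f-f^*\|_{L_2}\le Cr,\qquad\mathcal E(\hat f)\le Cr^{2\kappa}/A.
$$
Up to constants, these are the three conclusions of [1], with the same exponent in the probability. Case (W) removes the subgaussian assumption from their Theorem 2.1. Case (R) removes boundedness from their Theorem 2.2.

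The oracle may be complex and yet close to a simple function. The next result covers this situation. It also dispenses with either $x$ or $(A,\kappa)$ as an input.

**Theorem 2.2.** *Grant Assumption 2.1, in case (R) or (W), with no corruption. Put $\varepsilon_*=\inf_{g\in F}\{\mathcal E(g)+\varepsilon(g)\}$.*

*(a) There is an estimator $\tilde f$, with parameters $A$ and $\kappa$ only, such that for every $x\ge1$, with probability at least $1-e^{-x}$,*
$$\mathcal E(\tilde f)\le C\big(\varepsilon_*+\delta(x)\big).$$

*(b) For every $x\ge1$ there is an estimator $\check f$, with parameter $x$ only, such that whenever $1\le A\le N$, with probability at least $1-e^{-x}$,*
$$\mathcal E(\check f)\le C\big(\varepsilon_*+\delta(x+\log\log N)\big).$$

### 2.6 Theorems in the subgaussian and bounded settings

We return to the RERM and to the two settings of [1], with no corruption.

* In the *subgaussian setting*, $\|f-g\|_{\psi_2}\le L\|f-g\|_{L_2}$ for all $f,g\in F$. We take $\operatorname{comp}=Lw$ and $\nu(s)=k(s)/L^2$.
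* In the *bounded setting*, $\|f\|_{L_\infty}\le b$ on $F$. We take $\operatorname{comp}=\operatorname{Rad}$ and $\nu(s)=\min\{k(s),Ns/b\}$.

Put $\operatorname{pen}(f)=\lambda(\|f\|-\|f^*\|)$ and
$$
\begin{aligned}
\phi(s)&=\sup\{\|f^*\|-\|f\|: f\in F,\ \|f-f^*\|_{L_2}\le\sigma(s)\},\\
H_\lambda(s)&=\{f-f^*:f\in F,\ \|f-f^*\|_{L_2}\le\sigma(s),\ \operatorname{pen}(f)\le s\}.
\end{aligned}
$$

**Theorem 2.3.** *Grant Assumption 2.1 in either setting. Let $s>0$ and $\lambda\ge0$ satisfy*
$$
\lambda\phi(s)\le s/4\qquad\text{and}\qquad\operatorname{comp}(H_\lambda(s))\le cs\sqrt N.\tag{2.6}
$$
*Then, with probability at least $1-Ce^{-c\nu(s)}$, we have $\mathcal E(\hat f_\lambda)\le s$ and $\hat f_\lambda-f^*\in H_\lambda(s)$. Condition (2.6) holds in each of the following cases.*

*(a) $s\ge C\varepsilon(f^*)$, $\phi(s)>0$ and $\lambda=s/(4\phi(s))$.*

*(b) Property (2.3) holds, $s=4s_0$, $\lambda>0$, and $C\operatorname{comp}(K)/\sqrt N\le\lambda\rho\le s_0/2$. In this case $H_\lambda(s)\subset(6s_0/\lambda)B$.*

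Case (b) recovers the main theorems of [1] up to constants. Case (a) gives the new rate for the same estimator. If $\phi(s)=0$, then $f^*$ minimizes the norm over $F$, and the theorem applies to the class $D(f^*)$ with $\lambda=0$.

The value of $\lambda$ in (a) depends on $f^*$, so we give a data-driven rule. Split the sample into two halves with empirical measures $P'$ and $P''$. For each integer $j$ such that $\{f\in F:P'\ell_f\le j/N\}$ is nonempty, let $g_j$ have minimal norm in this set. Select
$$
\hat g\in\operatorname*{argmin}_{g\in\{g_j\}}\big(2P''\ell_g-P'\ell_g\big).\tag{2.7}
$$
The criterion is the validation loss plus the gap between validation and training losses. It has no parameter. For a convex loss, each $g_j$ solves a convex program and is a RERM on the first half for some $\lambda\in[0,\infty]$.

**Theorem 2.4.** *Grant Assumption 2.1 in either setting. For every $s\ge\max\{C\varepsilon(f^*),1/N\}$, we have $\mathcal E(\hat g)\le4s$ with probability at least*
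$$1-C\big(1+Ns/\nu(s)\big)e^{-c\nu(s)}.$$

When $\kappa=1$, the ratio $Ns/\nu(s)$ equals $AL^2$ or $\max(A,b)$. The number of candidates plays no role.

## 3 Application to logistic regression

In this section $\ell$ is the logistic loss and $F=\{\langle\theta,\cdot\rangle:\theta\in\Theta\}$, where $\Theta$ is a closed convex subset of the Euclidean unit ball $B_2^p$. We take $\operatorname{comp}=w$.

**Lemma 3.1.** *Under (1.2), Assumption 2.1 holds for every law of $Y$ given $X$, with $\kappa=1$ and $A=32\gamma^{-2}\cosh^2(1/\gamma)$.*

### 3.1 The total variation norm

Let $\Theta=B_2^p$. Bounds like the following are known [11, 12]. We include a short proof for completeness.

**Proposition 3.1.** *Under the assumptions of Theorem 1.1, $w(H(f^*,r))\le Cr\sqrt q\log(2p)$ for all $r>0$. Hence $\varepsilon(f^*)\le CAq\log^2(2p)/N$.*

Theorem 1.1 follows from Lemma 3.1, Proposition 3.1 and Theorem 2.1 in case (W). For a subgaussian design, Theorem 2.4 gives the same rate for the computable estimator (2.7). The sparsity equation cannot produce this rate.

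**Proposition 3.2.** *Let $X$ be standard Gaussian and $p$ even. Let $\theta^*$ equal $0$ on the first $p/2$ coordinates and $1/(2\sqrt p)$ on the others. Every pair $(\rho,r)$ satisfying (2.3) and (2.4) for the total variation norm has*
$$r^2\ge c\min\{N^{-2/3},\sqrt p/N\}.$$

Other norms are treated in the same way, using the widths of descent cones in [6]. The squared width is at most $Cq\log(ep/q)$ for the $\ell_1$ norm at a $q$-sparse vector. It is at most $Cq(p_1+p_2)$ for the nuclear norm at a $p_1\times p_2$ matrix of rank $q$. Theorem 2.1 therefore gives the rates $q\log(ep/q)/N$ and $q(p_1+p_2)/N$ under (1.2) alone.

### 3.2 A lower bound

In this model, the function $\varepsilon$ has the right order near every point, for every class and every norm.

**Theorem 3.1.** *Let $X$ be standard Gaussian, let $p\le N$, and let $A$ be the absolute constant given by Lemma 3.1. For every norm, every $g\in F$ and every estimator $\hat f$ with values in $F$, there is a law of $Y$ given $X$ such that*
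$$
\mathbb E\,\mathcal E(\hat f)\ge c\big(\varepsilon(g)+\|f^*-g\|_{L_2}^2\big).
$$

## 4 Discussion

For Lipschitz losses, regularization attains the rate of the descent set at the exact radius $\|f^*\|$, and light tails are not needed for this. The results have three limitations.

First, we do not claim that the estimator of Definition 2.2 can be computed efficiently. The computable rule (2.7) is analyzed only in the subgaussian and bounded settings. Second, Theorem 2.1 takes $(A,\kappa)$ as input, and case (W) also takes the $L_2$ distances. Removing $(A,\kappa)$ costs an additive $\log\log N$ in the confidence parameter. Third, the lower bound covers only $\kappa=1$ and $p\le N$.

## 5 Proof of Theorem 2.1 and Theorem 2.2

### 5.1 A more general statement

For Theorem 5.1 and its proof, $F$ need not be convex, and $\|\cdot\|$ may be any real function on $F$. Assumption 2.1 is replaced by the following.

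**Assumption 5.1.** We are given $\bar s\ge\sup_F\mathcal E$, a scale $t$, and numbers $\sigma(s)\ge s$ for the scales $s\ge t$. On these scales, $k(s)=Ns^2/\sigma(s)^2$ is nondecreasing, and the set
$$F_s=\{f\in F:\mathcal E(f)\le36s\}$$
has $L_2$ diameter at most $d_s=72\sigma(s)$.

For a small absolute constant $c_1$, consider the condition
$$
\operatorname{comp}(H(g,4d_s))\le c_1s\sqrt N.\tag{5.1}
$$

**Theorem 5.1.** *Grant Assumption 5.1, and suppose that at most $ck(t)$ observations are replaced. Let $g\in F$ satisfy $\mathcal E(g)\le t$, and put $\Pi=\sum_{\text{scales }s\ge t}e^{-ck(s)}$.*

*(i) With probability at least $1-C\Pi$, $g$ is not improvable at any scale $s\ge t$. In particular, $\|\hat f^{(t)}\|\le\|g\|$.*

*(ii) Let $t'\ge t$ be a scale such that (5.1) holds at all scales $s\ge t'$. Then $\mathcal E(\hat f^{(t)})\le8t'$ with probability at least $1-C\Pi$.*

**Proof of Theorem 2.1.** Assumption 2.1 implies Assumption 5.1. Since $k(2s)\ge2k(s)$ and $k(t)\ge Cx$, the total failure probability in Theorem 5.1 is at most $e^{-x}$. Take $g=f^*$. By (2.2), condition (5.1) holds for $s\ge C\varepsilon(f^*)$.

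Let $t'$ be the smallest scale that is at least $\max\{t,C\varepsilon(f^*)\}$. If there is none, the risk bound follows from $\mathcal E\le\bar s$. Otherwise it follows from (ii), because $t\le2\delta(Cx)\le C\delta(x)$. ∎

**Remark 5.1 (Local Bernstein condition).** Suppose that $F$ and the loss are convex. Suppose also that $\mathcal E\ge t$ on $\{f\in F:\|f-f^*\|_{L_2}=r\}$ for a single radius $r\ge t$. This is a local condition of the type used in [8]. By convexity, Assumption 5.1 holds with $\sigma(s)=rs/t$. In that case $\Pi=(1+\log_2(\bar s/t))\exp(-cNt^2/r^2)$.

### 5.2 The comparison statistics

Fix a part of the sample and a scale $s\ge t$. Abbreviate $d=d_s$ and $k=k(s)$, so that $d\sqrt{k/N}=72s$ and $k\le N$. Let $\bar Q_s$ denote the statistic computed on the uncorrupted data. We call it *accurate on $U$* if
$$|\bar Q_s(f,f')-\mathcal E(f,f')|\le s/2\qquad\text{for all }f,f'\in U.$$

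**Lemma 5.1.** *The following hold in cases (R) and (W).*

*(a) For fixed $f,f'\in F_s$, $\bar Q_s$ is accurate on $\{f,f'\}$ with probability at least $1-Ce^{-ck}$.*

*(b) If $g\in F_s$ satisfies (5.1), then $\bar Q_s$ is accurate on $D(g)\cap F_s$ with probability at least $1-Ce^{-ck}$.*

*(c) If at most $ck$ observations are replaced, then $|Q_s-\bar Q_s|\le s/2$ on $F\times F$.*

**Proof in case (R).** Let $\tau=d^2/s$ and $U=D(g)\cap F_s$, and let $P_n$ be the uncorrupted empirical measure. Since $|z-[z]_\tau|\le z^2/(4\tau)$, clipping creates a bias of at most $s/4$ for pairs in $F_s$. Put
$$Z=\sup_{f,f'\in U}(P_n-P)[\ell_f-\ell_{f'}]_\tau .$$
By antisymmetry, $Z$ is also the supremum of the absolute values.

Symmetrize, and then apply the contraction inequality first to the clipping and then to the loss (Fact A.1). Since $U-g\subset H(g,d)$,
$$
\mathbb EZ\le\frac4n\,\mathbb E\sup_{f\in U}\sum_{i\le n}\xi_if(X_i)\le\frac{20\operatorname{Rad}(U)}{\sqrt N}\le20c_1s.
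$$
By Fact A.2, with probability at least $1-e^{-y}$,
$$Z\le40c_1s+C\big(d\sqrt{y/N}+\tau y/N\big).$$
For $y=ck$ and small $c,c_1$, this is at most $s/4$. This proves (b). The same argument for a single pair has no expectation term and proves (a). Finally, one replacement changes the statistic by at most $2\tau/n\le Cs/k$, which gives (c). ∎

**Construction and proof in case (W).** Put $W=c_1s\sqrt N$ and
$$F^\circ=\{f\in F:w(H(f,3d))\le W\}.$$
This set is determined by the $L_2$ distances and by $\|\cdot\|$. Its key property is that
$$
w(V)\le W\quad\text{for every }V\subset F^\circ\text{ of diameter at most }3d.\tag{5.2}
$$
Indeed, we may assume that $V$ is finite. If $f$ has the largest norm in $V$, then $V-f\subset H(f,3d)$.

Choose a maximal $d$-separated subset of $F^\circ$, whose points we call centers. Partition $F^\circ$ into cells by assigning each point to a center within distance $d$. Each cell has diameter at most $2d$, and hence width at most $W$ by (5.2). Each point of $F\setminus F^\circ$ forms a cell on its own.

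Apply Fact A.3 in each cell. This gives maps $\pi_j$ that preserve the cells, take at most $2^{2^j}$ values on each, and satisfy
$$
\sum_{j\ge0}2^{j/2}\|f-\pi_jf\|_{L_2}\le CW\qquad\text{for all }f\in F.\tag{5.3}
$$

Let $c_2$ be a small absolute constant, chosen before $c_1$. Let $j_0$ and $j_1$ be the largest integers with $2^{j_0}\le\max(1,c_2k)$ and $2^{j_1}\le N$. Define
$$
M_j(f,f')=P^m[\ell_f-\ell_{f'}]_\tau,\qquad\text{where }\tau=\min(\|f-f'\|_{L_2},5d)\sqrt{N/2^j},
$$
and
$$
Q^m_s(f,f')=M_{j_0}(\pi_{j_0}f,\pi_{j_0}f')+\sum_{j=j_0}^{j_1-1}\big[M_j(\pi_{j+1}f,\pi_jf)-M_j(\pi_{j+1}f',\pi_jf')\big].\tag{5.4}
$$
We may assume that $c_2k\ge1$. Otherwise (a) and (b) are void for suitable constants, and no observation is replaced in (c).

*Counting the cells.* Consider the cells of $F^\circ$ that meet $F_s$. Their centers form a $d$-separated subset of $F^\circ$ of diameter at most $3d$. By (5.2) and Sudakov's inequality, the logarithm of their number is at most
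$$CW^2/d^2\le Cc_1^2k\le2^{j_0},$$
provided that $c_1$ is small enough in terms of $c_2$. Let $U$ be the union of these cells and, for (a), of the cells of the two given functions. It consists of at most $\exp(2^{j_0+1})$ cells and has diameter at most $5d$.

In (b), every $f\in D(g)\cap F_s$ satisfies $f+H(f,3d)\subset g+H(g,4d)$, and so belongs to $F^\circ$. For both (a) and (b), it therefore suffices to prove accuracy on $U$.

*Accuracy.* Take uncorrupted data and a fixed pair $f,f'$ in $U$. The bias bound above and Bernstein's inequality give, with probability at least $1-2\exp(-10\cdot2^j)$,
$$
|M_j(f,f')-\mathcal E(f,f')|\le C\|f-f'\|_{L_2}\sqrt{2^j/N}.\tag{5.5}
$$
For arguments in $U$, at most $\exp(9\cdot2^j)$ pairs occur at level $j\ge j_0$ of (5.4). Hence (5.5) holds for all these pairs and levels with probability at least $1-4\exp(-2^{j_0})$.

On this event, the first term of (5.4) has error at most $C\sqrt{c_2}\,s$. By (5.3), the other errors sum to at most $Cc_1s$. The quantities being estimated telescope to $\mathcal E(\pi_{j_1}f,\pi_{j_1}f')$. By the Lipschitz property and (5.3), this differs from $\mathcal E(f,f')$ by at most $CW2^{-j_1/2}\le Cc_1s$. The total error is at most $s/2$ for small $c_2$ and $c_1$.

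*Corruption.* For any pair in $F$ and any $j\ge j_0$, one replacement changes $M_j(f,f')$ by at most
$$10\cdot2^{-j_0}\min(\|f-f'\|_{L_2},5d)\sqrt{2^j/N}.$$
Summing with (5.3), it changes (5.4) by at most $C2^{-j_0}s\le Cs/(c_2k)$. This proves (c). ∎

### 5.3 Proof of Theorem 5.1

By Lemma 5.1(c), accuracy of $\bar Q_u^m$ at a pair implies $|Q^m_u-\mathcal E|\le u$ at that pair. Also, the score $\bar T_s^m$ computed on uncorrupted data satisfies $|T_s^m-\bar T^m_s|\le1/2$ everywhere.

We first record two deterministic facts. Let $s\ge t$, let $\mathcal E(f)\le16s$, and let $h\in F$. Write $u(h)$ for the smallest scale $u\ge s$ with $h\in F_u$.

* If $\bar Q^m_{u(h)}$ is accurate on $\{f,h\}$, then
$$T_s^m(f,h)\le\max\{0,\ \mathcal E(f,h)/s+1\}.\tag{5.6}$$
This is clear if $u(h)=s$. If $u=u(h)>s$, then $\mathcal E(h)>18u$ and $\mathcal E(f)\le8u$, so $7+Q_u^m(f,h)/u<0$.

* If $\mathcal E(f,h)\ge0$, then $f,h\in F_u$ for all $u\ge s$. If moreover $\bar Q_u^m$ is accurate on $\{f,h\}$ for all these $u$, then
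$$T_s^m(f,h)\ge\min\{\mathcal E(f,h)/s,\ 7\}-1.\tag{5.7}$$

**Proof of (i).** Fix $s\ge t$ and condition on the uncorrupted first part. Let
$$\mathcal G=\{h\in F:\bar T_s^1(g,h)\ge11/2\}.$$
Any witness that $g$ is improvable at scale $s$ belongs to $\mathcal G$, so we may assume that $\mathcal G$ is nonempty. Choose $h_1,h_2,\ldots\in\mathcal G$ with norms tending to the infimum over $\mathcal G$. Take a constant sequence if the infimum is attained. These functions are independent of the uncorrupted second part.

Suppose that $g$ is improvable at scale $s$, with witness $h$. For all large $i$, we have $h_i\in D(h)$ and $T^1_s(g,h_i)\ge5$, and hence $T_s^2(g,h_i)\ge3$. But $\mathcal E(g,h_i)\le t\le s$. By (5.6), $\bar Q^2_{u(h_i)}$ is then inaccurate on $\{g,h_i\}$ for all large $i$.

This last event depends only on the uncorrupted data. By Lemma 5.1(a), the monotonicity of $k$ and Fatou's lemma, its probability is at most $Ce^{-ck(s)}$. A union bound over $s\ge t$ proves (i).

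**Proof of (ii).** By Lemma 5.1(b), with probability at least $1-C\Pi$, both $\bar Q_u^1$ and $\bar Q_u^2$ are accurate on $D(g)\cap F_u$ for all $u\ge t'$. Work on this event and on the event of (i).

Let $f\in D(g)$ satisfy $\mathcal E(f)>8t'$. Choose the scale $s\ge t'$ with $8s<\mathcal E(f)\le16s$. Then $\mathcal E(f,g)\ge7s$, so $T_s^1(f,g)\ge6$ by (5.7). If $g'\in D(g)$ and $T_s^1(f,g')\ge5$, then (5.6) gives $\mathcal E(f,g')\ge4s$. In turn, (5.7) gives $T_s^2(f,g')\ge3$. So $f$ is improvable, with witness $g$.

By (i), $\hat f^{(t)}$ belongs to $D(g)$ and is not improvable. Therefore $\mathcal E(\hat f^{(t)})\le8t'$. ∎

### 5.4 Proof of Theorem 2.2

Fix $x\ge1$ and choose $g$ with $\mathcal E(g)+\varepsilon(g)\le\varepsilon_*+\delta(x)$. Put $t_0=C(\varepsilon_*+\delta(x))$ with $C$ large. We may assume that $2t_0\le\bar s$, since otherwise both claims follow from $\mathcal E\le\bar s$.

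**(a)** We use Lepski's method [17] on the scales with $k(s)\ge1$. Let $\hat t$ be the smallest such scale $s$ for which
$$Q_u^3(\hat f^{(s)},\hat f^{(u)})\le9u\quad\text{for all scales }u\ge s.$$
The scale $\bar s$ qualifies. Set $\tilde f=\hat f^{(\hat t)}$, and let $t$ be the scale in $[t_0,2t_0)$.

Consider the event on which the following hold for every scale $u\ge t$:

* $\mathcal E(\hat f^{(u)})\le8u$;
* $Q_u^3$ is accurate on every pair $\{\hat f^{(s)},\hat f^{(u)}\}\subset F_u$ with $s\le u$ and $k(s)\ge1$.

There are at most $1+\log_2k(u)$ such pairs. Use Theorem 5.1 and (2.2) for the first property. Use Lemma 5.1(a), conditionally on the first two parts, for the second. The event fails with probability at most
$$C\sum_{u\ge t}(1+\log_2k(u))e^{-ck(u)}\le e^{-x}.$$

On this event $t$ qualifies, so $\hat t\le t$. Suppose that $\mathcal E(\tilde f)>18t$, and choose $u\ge t$ with $18u<\mathcal E(\tilde f)\le36u$. Then $Q_u^3(\tilde f,\hat f^{(u)})>18u-8u-u=9u$, contrary to the definition of $\hat t$. Hence $\mathcal E(\tilde f)\le18t$.

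**(b)** For all powers of two $a,t$ with $1/N\le t\le a\le2N^2$, compute $\hat f^{(t)}$ as if the Bernstein parameters were $(a,1)$. This gives $J\le C\log^2N$ candidates.

We first show that one candidate is good. Take $t\in[t_0,2t_0)$ and $a\in[\sigma(t)^2/t,\ 2\sigma(t)^2/t)$. This pair is in the list, because $1\le\bar s\le N$ and $1\le k(t)\le N$. For $s\ge t$, (2.1) gives $\sigma(s)\le\sqrt{as}$, and in particular $\bar s\le a$. So Assumption 5.1 holds with $a$ and $\sqrt{as}$ in place of $\bar s$ and $\sigma(s)$. The corresponding exponent at $t$ is $Nt/a\ge k(t)/2$. Moreover, (2.2) at level $t$ gives
$$\operatorname{comp}\big(H(g,288\sqrt{as})\big)\le288\sqrt{2Ns\,\varepsilon(g)}\le c_1s\sqrt N\qquad(s\ge t).$$
By Theorem 5.1, this candidate $f_0$ has $\mathcal E(f_0)\le8t$ with probability at least $1-e^{-x}/2$.

Put $y=x+\log(2J^2)$. We may assume that $y\le cN$, since otherwise the claim is trivial. Let $\hat\mu(f,f')$ be the median-of-means estimate of $\mathcal E(f,f')$ on the third part, at confidence level $1-e^{-y}$. By (2.1), $\sigma(v)\sqrt{y/N}\le\delta(y)+\sqrt{v\delta(y)}$ for all $v\ge0$. Fact A.5 therefore gives, for all pairs of candidates and with probability at least $1-e^{-x}/2$,
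$$
|\hat\mu(f,f')-\mathcal E(f,f')|\le\tfrac14\big(\mathcal E(f)+\mathcal E(f')\big)+C\delta(y).
$$
Let $\check f$ minimize $\max_{f'}\hat\mu(f,f')$ over the candidates. Then
$$
\tfrac34\mathcal E(\check f)-\tfrac54\mathcal E(f_0)-C\delta(y)\le\hat\mu(\check f,f_0)\le\max_{f'}\hat\mu(f_0,f')\le\tfrac54\mathcal E(f_0)+C\delta(y).
$$
Since $\delta(y)\le C\delta(x+\log\log N)$, this proves (b). ∎

## 6 Proof of Proposition 2.1, Theorem 2.3 and Theorem 2.4

**Proof of Proposition 2.1.** Let $h=f-f^*$, and suppose that $\|h\|$ exceeds the first two terms in (2.5). Then (2.3) applies to $f^*+\rho h/\|h\|\in F$. By convexity of the norm, $\|f\|-\|f^*\|\ge\frac7{10}\|h\|$. This proves (2.5). It follows that $H(f^*,r)\subset K$. Since $\sigma(s_0)=r$, (2.4) gives $\varepsilon(f^*)\le s_0$. ∎

The two theorems rely on one deviation bound. Let $P_n$ be the empirical measure of $n\ge N/3$ observations, and let $f^*\in U\subset F\cap(f^*+\sigma(s)B_{L_2})$. With probability at least $1-2e^{-c\nu(s)}$,
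$$
\sup_{f\in U}|(P_n-P)\mathcal L_f|\le\frac{C\operatorname{comp}(U)}{\sqrt N}+\frac s{32}.\tag{6.1}
$$
This follows from Fact A.4 in the subgaussian setting, and from Facts A.1 and A.2 in the bounded setting. For a single function, the first term can be omitted, by the subgaussian tail bound or Bernstein's inequality.

**Lemma 6.1.** *Suppose that $\operatorname{comp}(H_\lambda(s))\le cs\sqrt N$. With probability at least $1-Ce^{-c\nu(s)}$, every $f\in F$ satisfies*
$$|(P_n-P)\mathcal L_f|\le\tfrac18\max\{s,\mathcal E(f),\operatorname{pen}(f)\}.$$

**Proof.** For $a=1,2,4,\ldots$, let $U_a=\{f\in F:\max(\mathcal E(f),\operatorname{pen}(f))\le as\}$. This set lies within distance $\sigma(as)$ of $f^*$, and convexity gives $U_a\subset f^*+aH_\lambda(s)$. By (6.1) at level $as$, the deviation on $U_a$ is at most $as/16$, except with probability $2e^{-ca\nu(s)}$. Take a union bound over $a$, and for each $f$ use the smallest $a$ with $f\in U_a$. ∎

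**Proof of Theorem 2.3.** By convexity and the first condition in (2.6), every $f\in F$ satisfies
$$
-\operatorname{pen}(f)\le\frac s4\max\Big\{1,\frac{\|f-f^*\|_{L_2}}{\sigma(s)}\Big\}\le\frac14\max\{s,\mathcal E(f)\}.
$$
Let $v=\max\{\mathcal E(\hat f_\lambda),\operatorname{pen}(\hat f_\lambda)\}$. On the event of Lemma 6.1 for the full sample, the definition of $\hat f_\lambda$ gives
$$
v-\tfrac14\max(s,v)\le\mathcal E(\hat f_\lambda)+\operatorname{pen}(\hat f_\lambda)\le(P-P_N)\mathcal L_{\hat f_\lambda}\le\tfrac18\max(s,v).
$$
Hence $v\le s$, which proves the first claim.

*Case (a).* The first condition in (2.6) is an equality. Choose $g\in F$ with $\|g-f^*\|_{L_2}\le\sigma(s)$ and $\|g\|\le\|f^*\|-\frac45\phi(s)$. Every $h\in H_\lambda(s)$ satisfies $\|f^*+h\|\le\|f^*\|+4\phi(s)$. By convexity,
$$\tfrac16h+\tfrac56(g-f^*)\in H(f^*,\sigma(s)).$$
Translation invariance and (2.2) give $\operatorname{comp}(H_\lambda(s))\le6\sqrt{Ns\,\varepsilon(f^*)}\le cs\sqrt N$.

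*Case (b).* Here $\sigma(s)\le2r$. By (2.5), $\phi(s)\le2\rho$, so $\lambda\phi(s)\le s_0=s/4$. Inequality (2.5) also gives $H_\lambda(s)\subset aK$ with $a=6s_0/(\lambda\rho)\ge12$. The lower bound on $\lambda\rho$ yields the second condition in (2.6). ∎

**Proof of Theorem 2.4.** The estimator minimizes $\Gamma(g)=2P''\mathcal L_g-P'\mathcal L_g$ over the candidates. Apply Lemma 6.1 to both halves, with the class $D(f^*)$ and $\lambda=0$. Its hypothesis holds by (2.2). On the resulting event,
$$
|\Gamma(f)-\mathcal E(f)|\le\tfrac38\max\{s,\mathcal E(f)\}\qquad\text{for all }f\in D(f^*).\tag{6.2}
$$
Let $j^*=\lceil NP'\ell_{f^*}\rceil$. For $j\ge j^*$ the oracle is feasible, so $g_j\in D(f^*)$. Moreover, $P'\mathcal L_{g_{j^*}}\le1/N\le s$. Lemma 6.1 gives $\mathcal E(g_{j^*})\le8s/7$, and hence $\Gamma(\hat g)\le\Gamma(g_{j^*})\le2s$. If the selected index is at least $j^*$, then (6.2) gives $\mathcal E(\hat g)\le4s$.

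Now let $j=j^*-1-i$ with $i\ge0$, so that $P'\mathcal L_{g_j}\le-i/N$. Condition on the first half. Apply the single-function form of (6.1) at the level $\max\{s+i/N,\mathcal E(g_j)\}$. Except with probability $2\exp\big(-c\nu(s)(1+i/(Ns))\big)$,
$$
\Gamma(g_j)\ge2\mathcal E(g_j)-\tfrac1{16}\big(s+i/N+\mathcal E(g_j)\big)+i/N\ge\mathcal E(g_j)-s.
$$
These probabilities sum to at most $C(1+Ns/\nu(s))e^{-c\nu(s)}$. If such an index is selected, then $\mathcal E(\hat g)\le3s$. ∎

## 7 Proofs of Section 3

**Proof of Lemma 3.1.** The logistic risk is
$$
R(\theta)=\Lambda(\theta)-\tfrac12\langle\mathbb E[YX],\theta\rangle,\qquad\text{where }\Lambda(\theta)=\mathbb E\log\big(2\cosh(\langle X,\theta\rangle/2)\big).\tag{7.1}
$$
Let $\|\theta\|_2\le1$ and $\|h\|_2=1$. The event $\Omega=\{|\langle X,\theta\rangle|\le2/\gamma\}$ fails with probability at most $\gamma^2/4$. By Cauchy–Schwarz, $\mathbb E|\langle X,h\rangle|\mathbf 1_\Omega\ge\gamma/2$. Hence
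$$
h^\top\nabla^2\Lambda(\theta)h=\mathbb E\frac{\langle X,h\rangle^2}{4\cosh^2(\langle X,\theta\rangle/2)}\ge\frac{\gamma^2}{16\cosh^2(1/\gamma)}=\frac2A.
$$
Strong convexity on the convex set $\Theta$ gives the claim. ∎

**Proof of Proposition 3.1.** Write $(\nabla v)_i=v_i-v_{i-1}$, with the convention $\theta^*_0=h_0=0$. Let $0=b_0<\dots<b_q=p$ be the endpoints of the blocks, whose lengths lie in $[m,2m]$. Let $z$ be the piecewise linear interpolation of the values
$$z_{b_j}=\operatorname{sign}(\theta^*_{b_j+1}-\theta^*_{b_j})\quad(j<q),\qquad z_p=0.$$
Let $v\in[-1,1]^{\{0,\dots,p\}}$ agree with $z$ at the endpoints. For $h\in H(f^*,r)$, summation by parts and the subgradient inequality give
$$
-\langle\nabla v,h\rangle=\sum_{i=0}^{p-1}v_i(h_{i+1}-h_i)\le\|\theta^*+h\|_{TV}-\|\theta^*\|_{TV}\le0.\tag{7.2}
$$

Let $G$ be standard Gaussian in $\mathbb R^p$, and let $S$ be its sequence of partial sums. Let $\bar S$ interpolate $S$ linearly between the endpoints. Let $e_i$ be the distance from $i$ to the nearest endpoint, and put $\psi_i=\sqrt{e_i/m}\le1$. The variable $S_i-\bar S_i$ is centered Gaussian with variance at most $e_i$. Therefore
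$$M=\sqrt m+\max_{i:\,e_i>0}\frac{|S_i-\bar S_i|}{\psi_i}\qquad\text{satisfies}\qquad\mathbb EM\le C\sqrt{m\log(2p)},$$
where an empty maximum is zero.

The sequence $v=(1-\psi)z-(S-\bar S)/M$ is admissible in (7.2). Hence
$$
\langle G,h\rangle\le\langle G+M\nabla v,h\rangle\le r\big(\|\nabla\bar S\|_2+M\|\nabla z\|_2+M\|\nabla\psi\|_2\big).
$$
Finally, $\mathbb E\|\nabla\bar S\|_2^2=q$, $\|\nabla z\|_2^2\le4q/m$ and $\|\nabla\psi\|_2^2\le Cq\log(2m)/m$. Taking expectations proves the proposition. ∎

**Proof of Proposition 3.2.** We may assume that $r\le1/2$, so that $\theta^*+rB_2^p\subset B_2^p$. Suppose that $\rho\le\min(1/\sqrt p,2r)$. Let $h$ equal $\rho/2$ at coordinate $p/2$ and $0$ elsewhere. Then $\|h\|_{TV}=\rho$, $\|h\|_2\le r$ and $\|\theta^*+h\|_{TV}=\|\theta^*\|_{TV}$, which contradicts (2.3). Thus $\rho>\min(1/\sqrt p,2r)$.

Split the coordinates into $J=\lfloor\min(1/(2r),\sqrt p)\rfloor$ consecutive blocks of length at least $p/(2J)$. Consider the vectors that are constant on each block, with entries $\pm r/\sqrt p$. They have Euclidean norm $r$ and total variation at most $2Jr/\sqrt p<\rho$, so they belong to $K$. Optimizing the signs gives $w(K)\ge cr\sqrt J$. By (2.4), $Nr^2\ge c\min(1/r,\sqrt p)$, and the claim follows. ∎

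**Proof of Theorem 3.1.** Write $g=\langle\theta_0,\cdot\rangle$. In (7.1) we have $\nabla\Lambda(0)=0$ and $\nabla^2\Lambda\preceq I/4$, so $\|\nabla\Lambda(\theta_0)\|_2\le1/4$. We can therefore write
$$\nabla\Lambda(\theta_0)=\tfrac38\sqrt{2/\pi}\,\beta v\qquad\text{with }\beta\in[0,1],\ \|v\|_2=1.$$

Draw $U$ uniformly on the unit sphere, and put $\alpha=\frac12\sqrt{p/N}$. Each label is generated independently by one of two mechanisms. With probability $3/4$, its conditional mean is $\beta\operatorname{sign}\langle X,v\rangle$. With probability $1/4$, it is $\alpha\operatorname{sign}\langle X,U\rangle$. We reveal which mechanism was used, which can only help the estimator.

Put $a=\frac\alpha8\sqrt{2/\pi}$. By (7.1),
$$R(\theta_0)-R(\theta_0+h)=a\langle U,h\rangle-\Psi(h),$$
where $\Psi(h)=\Lambda(\theta_0+h)-\Lambda(\theta_0)-\langle\nabla\Lambda(\theta_0),h\rangle$ lies in $[0,\|h\|_2^2/8]$. The function
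$$V(z)=\sup_{h\in\Theta-\theta_0}\{a\langle z,h\rangle-\Psi(h)\}$$
is convex, and $V(0)=0$. If $\bar U$ is the posterior mean of $U$, every estimator has Bayes excess risk at least $\mathbb EV(U)-\mathbb EV(\bar U)$.

The Kullback–Leibler divergence of a sign of mean $\pm\alpha$ from a fair sign is at most $\alpha^2$. So the mutual information $I$ between $U$ and the data is at most $N\alpha^2/4=p/16$. Since $\mathbb Ee^{\langle z,U\rangle}\le e^{\|z\|_2^2/(2p)}$, the Donsker–Varadhan inequality gives $\mathbb E\|\bar U\|_2^2\le2I/p\le1/8$.

The posterior depends only on the observations from the second mechanism. The law of $\bar U$ is therefore invariant under orthogonal maps. It is the law of $\|\bar U\|_2U'$, with $U'$ uniform on the sphere and independent of $\|\bar U\|_2\le1$. By convexity,
$$\mathbb EV(\bar U)\le\mathbb E\|\bar U\|_2\;\mathbb EV(U)\le\tfrac12\mathbb EV(U).$$
The Bayes excess risk is thus at least $\frac12\mathbb EV(U)$.

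It remains to bound $V(U)$ from below in two ways. First, $V(U)=\mathcal E(g)\ge\|f^*-g\|_{L_2}^2/A$. Second, suppose that $\varepsilon(g)>0$ and put $s=\varepsilon(g)/2$. Then $w(H(g,\sqrt{As}))>s\sqrt N$. Restricting the supremum in $V$ to $\eta H(g,\sqrt{As})$, with $\eta\in(0,1)$, gives
$$\mathbb EV(U)\ge\eta as\sqrt{N/p}-\eta^2As/8.$$
Both $a\sqrt{N/p}$ and $A$ are absolute constants, so a small absolute $\eta$ gives $\mathbb EV(U)\ge c\,\varepsilon(g)$. The claimed inequality holds on average over $U$, and hence for some value of $U$. ∎

## A Technical tools

**Fact A.1 (Symmetrization and contraction [16, Chapters 4 and 6]).** For a class of integrable functions $\varphi$ of i.i.d. observations $Z_i$,
$$\mathbb E\sup_\varphi(P_n-P)\varphi\le\frac2n\,\mathbb E\sup_\varphi\sum_{i\le n}\xi_i\varphi(Z_i).$$
If $V\subset\mathbb R^n$ and the maps $\varphi_i:\mathbb R\to\mathbb R$ are $1$-Lipschitz, then $\mathbb E\sup_{v\in V}\sum_i\xi_i\varphi_i(v_i)\le\mathbb E\sup_{v\in V}\sum_i\xi_iv_i$.

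**Fact A.2 (Talagrand's inequality [5]).** Suppose that all functions of a class satisfy $|\varphi|\le\tau$ and $P\varphi^2\le v^2$. Let $Z=\sup_\varphi(P_n-P)\varphi$. With probability at least $1-e^{-y}$,
$$Z\le2\mathbb EZ+C\big(v\sqrt{y/n}+\tau y/n\big).$$
For a single function this is Bernstein's inequality.

**Fact A.3 (Majorizing measures and Sudakov's inequality [22]).** If $V\subset L_2$ and $w(V)<\infty$, there are maps $\pi_j:V\to V$ with $|\pi_j(V)|\le2^{2^j}$ and
$$\sup_{f\in V}\sum_{j\ge0}2^{j/2}\|f-\pi_jf\|_{L_2}\le Cw(V).$$
If $V$ is $d$-separated, then $d\sqrt{\log|V|}\le Cw(V)$.

**Fact A.4 ([1, Lemma 8.1]).** In the subgaussian setting, let $U\subset F$ have $L_2$ diameter $d$. With probability at least $1-2e^{-y}$,
$$\sup_{f,g\in U}|(P_n-P)(\ell_f-\ell_g)|\le\frac{CL}{\sqrt n}\big(w(U)+d\sqrt y\big).$$

**Fact A.5 (Median of means [18]).** Let $1\le y\le cn$. For $n$ i.i.d. real variables of variance $v^2$, the median-of-means estimator with $\lceil8y\rceil$ blocks has error at most $Cv\sqrt{y/n}$ with probability at least $1-e^{-y}$.
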